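# The Error Exponents of Uniform Regression Function Estimation with Sequential Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how fast the probability of a given uniform error can tend to zero when a regression function is sampled sequentially. The function ranges over any class that is separable in the supremum norm. The noise ranges over a known convex, compact, shift-stable class, such as all zero-mean laws with a given variance bound. A family of error exponents that is convex in the error level is shown to be attainable if and only if it satisfies an inequality involving a single observation. Without convexity, the same inequality determines the exponents to within a sharp factor of two. Consequently, one sequential procedure converges exponentially fast for every continuous function on a cube. In Gaussian noise, a nonsequential procedure that is consistent for all these functions converges exponentially fast for none. Applications to nearest neighbor estimates and to global optimization are given.**

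## I. Introduction

Suppose that an unknown function $Q$ can be measured, with noise, at points of our choice in a set $B$. An estimate $q_n$ based on $n$ measurements is a safe guide for the minimization of $Q$ when $\|q_n-Q\|=\sup_x|q_n(x)-Q(x)|$ is small. Devroye [1] proved that nearest neighbor estimates are consistent in this norm, and singled out the question of how fast

$$P\{\|q_n-Q\|\ge\epsilon\}\tag{1}$$

tends to zero for fixed $\epsilon$. He considered continuous $Q$, independent sampling from a law with compact support $B$, and noise with exponential tails. For the $k$-nearest neighbor estimate he bounded (1) by

$$a_1e^{-a_2n}+a_3n^{a_4}e^{-a_5k},\qquad k\le n/N,\tag{2}$$

with positive constants that may depend on $Q$ and $\epsilon$. Since $N$ is unknown, one must take $k=o(n)$, and the bound is not exponential. Devroye also suggested that sequential sampling might be more economical. We determine what it can achieve.

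Much of the later work concerns the size of the typical error. Its optimal order is due to Stone [2], and is reached by nearest neighbor estimates for Lipschitz functions [3]. Sequential sampling improves such orders for certain spatially inhomogeneous functions, but not over ordinary smoothness classes [4], [5]. Exponents of error probabilities go back to Bahadur [6]. In nonparametric problems they have been found for nonsequential sampling and known smoothness [7], [8]. A conflict between small tails and adaptation to unknown smoothness in the supremum norm was found in [9], for posterior distributions.

With sequential sampling, the exponents are hard to find even in parametric problems. Chernoff's theory [10] lets the sample size be random. For a fixed sample size, the case of two hypotheses is solved [11], and upper and lower bounds are available for more [12]. For selecting the best of finitely many populations, Komiyama, Tsuchiya, and Honda [13] express the optimum as a limit of games with more and more stages. No selection rule matches the best fixed allocation at all parameter values [14], [15]. One should therefore ask which exponents $c(Q,\epsilon)$ can be attained *simultaneously*.

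Our main result answers this question. For a separable class, Gaussian noise of variance $\sigma^2$, and $c$ convex in $\epsilon$, the necessary and sufficient condition is that

$$\inf_g E\,c(\mathbf Q,\|g-\mathbf Q\|)\le\frac1{2\sigma^2}\sup_x\operatorname{Var}\mathbf Q(x)\tag{3}$$

for every random member $\mathbf Q$ of the class with finitely many values. Neither $n$ nor a sampling rule appears in (3). Section III gives the theorem for general noise, and the later sections draw its consequences.

The comparison of a Bayes loss with the information in one observation is familiar from the information ratio [16], [17] and the decision-estimation coefficient [18]. Those theories bound expected losses up to constants and a term for the size of the class. We show that for error exponents a comparison of this kind is exact. The proof joins Blackwell's approachability argument [19], in the form of regret matching [20], with the minimax construction of tests between convex sets of laws [21], [22]. The proofs are collected in the Appendix.

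## II. Sampling Procedures and Noise Conditions

Let $\mathcal F$ be a class of bounded measurable functions on a measurable space $B$, and let $\mathcal N$ be a nonempty class of zero-mean laws on the real line. Both classes are known. We observe

$$Y_t=Q(X_t)+\xi_t,\qquad t=1,2,\ldots,$$

where $Q\in\mathcal F$, and $X_t$ is a measurable function of a random seed and of $Y_1,\ldots,Y_{t-1}$. Given these, $\xi_t$ has law $F_{X_t}$, where $x\mapsto F_x$ is an unknown measurable map into $\mathcal N$. Unlike [1, Sec. VI], we do not suppose the responses to be independent given all the sampling points.

A *procedure* consists of a sampling rule and of estimates $q_n$ for which the errors $\|q_n-Q\|$ are measurable. It is *nonsequential* if the $X_t$ depend on the seed alone. Our negative results hold even if the sampling rule depends on $n$.

Write $F^u$ for the law $F$ shifted by $u$.

*Condition C1:* $\mathcal N$ is convex and weakly compact.

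*Condition C2:* For every $r>1$ there is a $\delta>0$ such that, whenever $F\in\mathcal N$ and $|u|\le\delta$, the law $F^u$ has a density $f$ with respect to some $F'\in\mathcal N$, with $\int f^r\,dF'\le2$.

By *Gaussian noise* we mean $\mathcal N=\{N(0,\sigma^2)\}$, where $\sigma>0$. By *$L_s$ noise* we mean all zero-mean laws with $\int|y|^s\,dF\le\sigma^s$.

*Lemma 1:* C1 and C2 hold for Gaussian noise and for $L_s$ noise, $s>1$. Every uniformly integrable family of zero-mean laws is contained in a class satisfying C1 and C2.

A *profile* is a function $c:\mathcal F\times[0,\infty)\to[0,\infty)$ that is nondecreasing and left continuous in its second argument, with $c(Q,0)=0$. No regularity in $Q$ is required. The profile is *convex* if every $c(Q,\cdot)$ is convex. It is *attainable* if one procedure satisfies

$$\limsup_{n\to\infty}\frac1n\log P\{\|q_n-Q\|\ge\epsilon\}\le-c(Q,\epsilon)\tag{4}$$

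for all $Q\in\mathcal F$, all $\epsilon>0$, and all maps $x\mapsto F_x$.

## III. The Attainable Exponents

For positive weights $p_i$ that sum to one, the Hellinger transform of laws $P_1,\ldots,P_k$ with densities $f_i$ is

$$\rho_p(P_1,\ldots,P_k)=\int\prod_i f_i^{p_i}.$$

It does not depend on the dominating measure. A *prior* is a random function $\mathbf Q$ that takes finitely many values $Q_1,\ldots,Q_k\in\mathcal F$ with probabilities $p_i>0$. Put

$$H(\mathbf Q)=\sup_{x\in B}\ \inf_{F_1,\ldots,F_k\in\mathcal N}\ -\log\rho_p\big(F_1^{Q_1(x)},\ldots,F_k^{Q_k(x)}\big).$$

This measures the information in one observation, taken at the best point and in the worst noise. The basic inequality is

$$\inf_g E\,c(\mathbf Q,\|g-\mathbf Q\|)\le H(\mathbf Q)\qquad\text{for every prior }\mathbf Q,\tag{5}$$

where $g$ ranges over the nonrandom bounded functions. For Gaussian noise, completing the square shows that (5) is (3).

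*Theorem 1:* If C1 holds, then every attainable profile satisfies (5).

*Theorem 2:* Let C1 and C2 hold, let $\mathcal F$ be separable in the supremum norm, and let the profile $c$ satisfy (5).

i) If $c$ is convex, then $c$ is attainable.

ii) In all cases, $c/2$ is attainable.

The factor in ii) cannot be improved. Let $\mathcal F$ consist of the constants 0 and 1, let the noise be Gaussian, and let $c(Q,\epsilon)=\gamma$ for all $\epsilon>0$. Then (3) holds if and only if $\gamma\le1/(4\sigma^2)$. On the other hand, the two error probabilities of a test between these constants cannot both have exponent above $1/(8\sigma^2)$.

The procedure of Theorem 2 keeps weights on a growing list of hypotheses. At each step it samples a point that is informative under the current weights, and records a provisional estimate supplied by (5). It favors the hypotheses whose accumulated loss exceeds the accumulated evidence against them. The final estimate is the average of the provisional estimates in case i), and their pointwise median in case ii).

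The sample size need not be known in advance. We make no claim of computational efficiency, and (4) need not be uniform in $Q$.

## IV. Exponential Convergence

For sequential procedures, consistency can always be improved to exponential convergence.

*Theorem 3:* Let C1 and C2 hold. If $\mathcal F$ is separable, then some profile with $c(Q,\epsilon)>0$ for all $Q\in\mathcal F$ and $\epsilon>0$ is attainable. If $\mathcal F$ is not separable and $\mathcal N$ contains a nondegenerate Gaussian law, then no procedure makes (1) tend to zero for all $Q$, $\epsilon$, and noise laws.

In particular, *one procedure makes (1) exponentially small for every continuous function on a compact subset of $R^d$ and every $\epsilon>0$.* A known bound on the noise variance suffices. The opposite holds without feedback.

*Theorem 4:* Let $\mathcal F$ be an infinite-dimensional linear space, and let the noise be Gaussian. If a nonsequential procedure makes (1) tend to zero for all $Q\in\mathcal F$ and $\epsilon>0$, then for all such $Q$ and $\epsilon$,

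$$\frac1n\log P\{\|q_n-Q\|\ge\epsilon\}\to0.$$

The loss of the exponential rate in (2) is therefore caused by the sampling scheme, and no other estimate can repair it.

## V. Explicit Rates of Convergence

For monotone response curves there is a sharp exponent that does not involve the steepness of the curve.

*Theorem 5:* Let $\mathcal F$ consist of the continuous nondecreasing functions on $[0,1]$ with $Q(0)=0$ and $Q(1)=1$, and let the noise be Gaussian. For $\gamma>0$, the profile $\gamma\epsilon^3/\sigma^2$ is attainable if and only if $\gamma\le1/6$. No nonsequential procedure attains it for any $\gamma>0$.

Next let $B$ be the torus $R^d/Z^d$, which spares us boundary effects. For $v\in B$ define

$$\omega_Q(v)=\sup_x|Q(x+v)-Q(x)|,\qquad J(\omega,\epsilon)=\frac1{\sigma^2}\int_B(\epsilon-\omega(v))_+^2\,dv.$$

*Theorem 6:* Let $\mathcal F$ consist of all continuous functions on the torus.

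i) In Gaussian noise, $\frac29J(\omega_Q,\epsilon/2)$ is attainable.

ii) In $L_2$ noise, $J(\omega_Q,\epsilon/2)/(108+3\epsilon^2/\sigma^2)$ is attainable.

iii) Fix $\epsilon>0$ and the modulus $\omega$ of some continuous function. Suppose that in Gaussian noise a procedure makes (1) at most $e^{-\gamma n+o(n)}$ for each $Q$ with $\omega_Q\le\omega$. Then $\gamma\le J(\omega,\epsilon)$.

In Gaussian noise, ignorance of the entire modulus of continuity thus costs at most a factor $2/9$ in the exponent and a factor 2 in the error level, in every dimension. The modulus may depend on direction in any way. If $Q$ is Lipschitz and involves only $s$ unknown coordinates, for example, the exponent is at least of order $\epsilon^{2+s}$ as $\epsilon\to0$.

## VI. A Sequential Nearest Neighbor Estimate

For light-tailed noise there is also a simple procedure with a finite sample guarantee. Draw $n$ independent points from a law $G$ with compact support $B\subset R^d$, and observe one response at each. Let $g_j$ be the $k_j$-nearest neighbor estimate in the maximum norm, where

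$$k_j=\lfloor n2^{-j}\rfloor,\qquad 1\le j\le L=\lfloor\log_2n\rfloor.$$

Give $g_j$ the score $W_j=0$ and the threshold $\tau_j=n/(6j(j+1))$. Repeat the following steps at most $n$ times, stopping early if the surviving estimates coincide or none is left.

i) Choose survivors $g_i,g_l$ and a point $x\in B$ that maximize $D=g_l(x)-g_i(x)$.

ii) Observe $Y$ at $x$, and put $U=(Y-g_i(x))/D$. Add $U-1/3$ to $W_i$ and $2/3-U$ to $W_l$.

iii) Remove every estimate whose score has reached its threshold.

Let $q_{2n}$ be a member of the last nonempty set of survivors. Pairwise contests between estimates are used in density estimation [23], and the rule of comparing the most distant pair is taken from [24].

*Theorem 7:* Let $Q$ be bounded, let $n\ge1024$, and suppose that $\int e^{sy}\,dF_x(y)\le e^{s^2\sigma^2/2}$ for all $s$ and $x$. Then, for every $j\le L$ and $\epsilon>0$,

$$P\{\|q_{2n}-Q\|>7\|g_j-Q\|+\epsilon\}\le(2n+1)\,e^{-k_j\epsilon^2/(27\sigma^2)}.$$

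The procedure uses neither $\sigma$ nor $\epsilon$. If $Q$ is continuous, we may apply (2) with a fixed $j$ such that $2^j\ge N$. The probability (1) is then exponentially small.

## VII. An Application in Optimization

The characterization extends to any quantity derived from $Q$. Let $TQ$ be a number, a vector, or a bounded function on some fixed set, and measure its error in the supremum norm.

*Theorem 8:* Replace $\|q_n-Q\|$ by $\|q_n-TQ\|$ in (4), and $\|g-\mathbf Q\|$ by $\|g-T\mathbf Q\|$ in (5). Theorem 1 remains true. So does Theorem 2, provided that $T(\mathcal F)$ is also separable.

One may take for $TQ$ the minimum value $q_{\min}$ of $Q$, or the location of a unique minimum. For finite $B$, the latter choice describes the exponents for selecting the best population to within a factor of two.

*Theorem 9:* Let $\mathcal F$ consist of all continuous functions on $[0,1]^d$.

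i) Under C1 and C2, one sequential procedure produces points $X_n^*$ such that $P\{Q(X_n^*)\ge q_{\min}+\epsilon\}$ is exponentially small for all $Q$ and $\epsilon>0$.

ii) In Gaussian noise, suppose that a nonsequential procedure makes this probability tend to zero for all $Q$ and $\epsilon>0$. Then the probability is $e^{-o(n)}$ whenever $\epsilon<\max Q-q_{\min}$.

iii) In Gaussian noise, for any given law $G$ on the cube, the value $q_{\min}$ can be estimated with the profile

$$\frac1{4\sigma^2}\int(\epsilon+q_{\min}-Q(x))_+^2\,dG(x).$$

The exponent in iii) depends only on the mass of the nearly optimal points, as it does for crude random search without noise. Producing such a point is more delicate, as the work of Gong and Sellke [25] on infinitely many unrelated populations shows. We do not characterize the best exponents in i).

## Appendix

*Proof of Lemma 1:* For Gaussian noise, C1 is trivial and $\int f^r\,dF=\exp(r(r-1)u^2/2\sigma^2)$.

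In the other cases we use the class $\mathcal N$ of zero-mean laws with $\int\Psi\,dF\le1$. For $L_s$ noise, $\Psi(y)=|y/\sigma|^s$. For a uniformly integrable family, choose $s_k\ge k$ such that $\int(|y|-s_k)_+\,dF\le2^{-k}$ throughout the family, and let $\Psi(y)=\sum_{k\ge1}(|y|-s_k)_+$.

Each $\Psi$ is continuous, nonnegative, and superlinear, with $\Psi(0)=0$. Hence $\mathcal N$ is convex, uniformly integrable, and weakly closed, and C1 follows. Moreover,

$$\sup_{F\in\mathcal N}\int\Psi\,dF^u\le1+o(1)\qquad\text{as }u\to0.$$

This follows from Minkowski's inequality in the first case, and from $\Psi(y+u)\le\Psi(y)+|u|(|y|+1)$, $|u|\le1$, in the second.

Choose $\kappa\in(0,1)$ with $(1-\kappa)^{-r}\le2$. Let $F'$ be $(1-\kappa)F^u$ plus a mass $\kappa$ at $-(1-\kappa)u/\kappa$. It has mean zero, and it belongs to $\mathcal N$ for small $|u|$, uniformly in $F$. Since $dF^u/dF'\le(1-\kappa)^{-1}$, C2 holds. Q.E.D.

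*Lemma 2:* We have

$$\rho_p(P_1,\ldots,P_k)=\inf_\psi\sum_ip_i\int e^{\psi_i}\,dP_i,\tag{6}$$

where the $\psi_i$ are bounded and continuous and $\sum p_i\psi_i=0$. Further, let $\mathcal P_1,\ldots,\mathcal P_k$ be convex, weakly compact sets of laws on the line, and let the supremum of $\rho_p$ over their product be less than $e^{-h}$. Then there are bounded continuous $\phi_i$ such that

$$\int e^{\phi_i}\,dP\le1\quad(P\in\mathcal P_i),\qquad\sum_ip_i\phi_i(y)\ge h\quad(y\in R).$$

*Proof:* The inequality of the arithmetic and geometric means gives "$\le$" in (6). For the reverse, take densities $f_i\le1$ with respect to $\nu=\sum P_i$, and put

$$\psi_i=\sum_jp_j\log(f_j+\eta)-\log(f_i+\eta).$$

The sum in (6) is then at most $\int\prod_j(f_j+\eta)^{p_j}d\nu$, which tends to $\rho_p$ as $\eta\downarrow0$. To obtain continuous functions, approximate the $\psi_i$ boundedly and $\nu$-almost everywhere by continuous ones, and subtract their weighted average.

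The sum in (6) is convex in $\psi$, and affine and continuous in $(P_i)$, which ranges over a compact convex set. By the minimax theorem [26], the maximum over $(P_i)$ and the infimum over $\psi$ may be interchanged. Thus some $\psi$ has $\sum p_iA_i<e^{-h}$, where $A_i=\max_{P\in\mathcal P_i}\int e^{\psi_i}dP$. Put $\phi_i=\psi_i-\log A_i$. Then $\sum p_i\phi_i=-\sum p_i\log A_i\ge h$ by Jensen's inequality. Q.E.D.

We prove Theorems 1 and 2 for a general $T$, which also proves Theorem 8.

*Proof of Theorem 1:* Fix a prior with $H=H(\mathbf Q)<\infty$. By (6), $\rho_p(F_1^{u_1},\ldots,F_k^{u_k})$ is jointly upper semicontinuous in the $u_i$ and $F_i$. Since $\mathcal N^k$ is compact and metrizable, a maximizing $(F_i)$ can be chosen as a Borel function of $(u_i)$ [27, Prop. 7.33]. Taking $u_i=Q_i(x)$ gives noise laws $F_{i,x}$.

Let $P_i$ be the law of the seed and the first $n$ responses under $Q_i$ and these noise laws. The Hellinger transform of one response is at least $e^{-H}$ at every point. Integrating out $Y_n,\ldots,Y_1$ in this order, we obtain

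$$\rho_p(P_1,\ldots,P_k)\ge e^{-nH}.$$

Let $M=\max_{i,j}\|TQ_i-TQ_j\|$ and $\eta>0$. Let $R_i$ be $\min(\|q_n-TQ_i\|,M)$ rounded down to a multiple of $\eta$. The vector $R$ lies in a finite set that does not depend on $n$, of size $K$, say. Hölder's inequality gives

$$e^{-nH}\le\sum_r\prod_iP_i\{R=r\}^{p_i}.$$

Hence one vector $r$ contributes at least $e^{-nH}/K$ for infinitely many $n$. On $\{R=r\}$ we have $\|q_n-TQ_i\|\ge r_i$. Attainability and the triangle inequality now yield

$$\sum_ip_i\,c(Q_i,r_i)\le H,\qquad r_i+r_j\ge\|TQ_i-TQ_j\|-2\eta.$$

Let $\eta\to0$ along a sequence on which $r$ converges. Each $c(Q_i,\cdot)$ is lower semicontinuous, so the limit satisfies both inequalities with $\eta=0$. The function $g=\max_i(TQ_i-r_i)$ then has $\|g-TQ_j\|\le r_j$ for all $j$, and (5) follows. Q.E.D.

*Proof of Theorem 2:* Let $\chi(u)=u_+$ in case i) and $\chi(u)=I_{\{u>0\}}$ in case ii). Let $\mathcal D$ be the set of triples $(Q,a,b)$ with $Q\in\mathcal F$, $a,b\ge0$, and

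$$a\,\chi(u-b)\le c(Q,u)\qquad\text{for all }u\ge0.$$

This set is separable for the distance $\|Q-Q'\|+\|TQ-TQ'\|+|a-a'|+|b-b'|$. Choose a dense sequence $(Q_i,a_i,b_i)$, and define the losses

$$\ell_i(g)=a_i\,\chi(\|g-TQ_i\|-b_i).$$

*Step 1: Finite lists of actions.* An action of order $k$ consists of a point $x$, a provisional estimate $g$, and bounded continuous functions $\phi_1,\ldots,\phi_k$ with

$$\int e^{\phi_i}\,dF^{Q_i(x)}\le1\qquad\text{for all }F\in\mathcal N.\tag{7}$$

Its payoffs are $z_i(y)=\ell_i(g)-\phi_i(y)-1/k$. We claim that for every probability vector $p=(p_1,\ldots,p_k)$, some action satisfies

$$\sup_y\sum_ip_iz_i(y)<0.\tag{8}$$

Indeed, $p$ defines a prior after equal functions are merged and zero weights are dropped. By (5), there is a $g$ with

$$h:=\sum_ip_i\ell_i(g)-\frac1{2k}<H(\mathbf Q).$$

Choose an $x$ at which the infimum in the definition of $H$ exceeds $h$. Lemma 2 supplies a function $\phi$ for each value of the prior. Use it for all indices $i$ with that value $Q_i$, and put $\phi_i=0$ for the remaining indices. Then (7) holds, and the sum in (8) is at most $-1/(2k)$.

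The payoffs of an action are bounded, so it satisfies (8) on an open set of vectors $p$. By compactness, a finite list of actions serves for all $p$. Fix such a list for each $k$, and let $M_k$ bound the absolute payoffs in the first $k$ lists. Choose integers $k(t)\uparrow\infty$ so slowly that $k(t)M_{k(t)}^2=o(t)$.

*Step 2: The sampling rule.* Start with $S_{i,0}=0$ for all $i$. At time $t$, take $p_i$ proportional to $(S_{i,t-1})_+$, $i\le k(t)$, or uniform if these all vanish. Use the first listed action of order $k(t)$ that satisfies (8), and call it $(X_t,g_t,(\phi_{i,t}))$. Observe $Y_t$. Put $S_{i,t}=S_{i,t-1}+z_i(Y_t)$ for $i\le k(t)$, and leave the other sums at zero. All choices are made from finite sets and are measurable.

We have $(s+z)_+^2\le s_+^2+2s_+z+z^2$. By (8), the cross terms have a nonpositive sum, whatever the value of $Y_t$. Therefore

$$\sum_i(S_{i,n})_+^2\le n\,k(n)M_{k(n)}^2=o(n^2).$$

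Fix $i$, and let $t_i$ be the first $t$ with $k(t)\ge i$. The earlier $g_t$ come from a finite set, and $\sum_{t\le n}1/k(t)=o(n)$. It follows that

$$\sum_{t=1}^n\ell_i(g_t)\le\sum_{t=t_i}^n\phi_{i,t}(Y_t)+o(n),\tag{9}$$

with a nonrandom remainder.

*Step 3: The probability bound.* Fix $r>1$, take $\delta$ from C2, and suppose that the true function has $\|Q-Q_i\|\le\delta$. Apply C2 with $u=Q(X_t)-Q_i(X_t)$. By Hölder's inequality and (7),

$$E\{e^{(1-1/r)\phi_{i,t}(Y_t)}\mid\text{past}\}\le2^{1/r}.$$

Iterating this bound and using (9) and Markov's inequality, we find for every $s$ that

$$\limsup_n\frac1n\log P\Big\{\sum_{t=1}^n\ell_i(g_t)\ge ns\Big\}\le-\Big(1-\frac1r\Big)s+\frac{\log2}r.\tag{10}$$

*Step 4: The estimate.* In case i), let $q_n=n^{-1}\sum_{t\le n}g_t$. Fix $Q$ and $\epsilon$ with $c(Q,\epsilon)>0$. A supporting line of $c(Q,\cdot)$ at $\epsilon$ gives a triple $(Q,a,b)\in\mathcal D$ with $a(\epsilon-b)=c(Q,\epsilon)$. Since $\ell_i$ is convex, the event $\|q_n-TQ\|\ge\epsilon$ implies

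$$\sum_{t=1}^n\ell_i(g_t)\ge n\ell_i(q_n)\ge na_i(\epsilon-\|TQ-TQ_i\|-b_i).$$

Apply (10), let $(Q_i,a_i,b_i)$ tend to $(Q,a,b)$, and then let $r\to\infty$. This proves (4).

In case ii), let $q_n$ be the pointwise lower median of $g_1,\ldots,g_n$. For $0<b<\epsilon$, the triple $(Q,c(Q,b),b)$ is in $\mathcal D$. Consider triples of the dense sequence so close to it that $b_i+\|TQ-TQ_i\|<\epsilon$. If more than half of the $g_t$ lie within $b_i$ of $TQ_i$, then so does $q_n$. Hence $\|q_n-TQ\|\ge\epsilon$ implies $\sum_t\ell_i(g_t)\ge na_i/2$. As before, (10) gives the exponent $c(Q,b)/2$. Finally let $b\uparrow\epsilon$. Q.E.D.

The next lemma is our means of checking (5).

*Lemma 3:* Under C1 there is a continuous nondecreasing function $\beta$, zero on $(-\infty,0]$ and positive elsewhere, such that every prior satisfies

$$E\,\beta(|\mathbf Q(x)-m(x)|)\le H(\mathbf Q)\qquad\text{for all }x,\tag{11}$$

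where $m(x)$ is the lower median of $\mathbf Q(x)$. For $L_2$ noise one may take $\beta(u)=u^2/(8\sigma^2+2u^2)$, $u\ge0$.

*Proof:* Write $\rho$ for $\rho_{(1/2,1/2)}$. For $u>0$, consider the infimum of $-\log\rho(F_1,F_2^v)$ over $F_1,F_2\in\mathcal N$ and $|v|\ge u$. If it were zero, there would be a sequence of such pairs whose total variation distance tends to zero. Tightness would keep $v$ bounded, and compactness would give $F_1=F_2^v$ in the limit. This is impossible, because the means differ. The infimum is thus positive and nondecreasing in $u$, and it has a minorant $\beta$ of the required form.

For $L_2$ noise, let $f_1,f_2$ be densities of $F_1,F_2^v$. Factoring $f_2-f_1$ as a difference of squares and applying the Cauchy–Schwarz inequality gives

$$v^2=\Big(\int(y-v/2)(f_2-f_1)\Big)^2\le2(1-\rho)(4\sigma^2+v^2).$$

Since $-\log\rho\ge1-\rho$, the stated $\beta$ is a minorant.

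Now fix $x$, and number the values of the prior so that $Q_i(x)$ is nondecreasing in $i$. Let $I$ and $I'$ be the $U$-quantile and the $(1-U)$-quantile of $p$, with $U$ uniform on $(0,1)$. Both have law $p$, and $m(x)$ lies between $Q_I(x)$ and $Q_{I'}(x)$. If $w_{ij}=P\{I=i,I'=j\}$, then for any densities Hölder's inequality gives

$$\int\prod_if_i^{p_i}=\int\prod_{i,j}(f_if_j)^{w_{ij}/2}\le\prod_{i,j}\Big(\int\sqrt{f_if_j}\Big)^{w_{ij}}.$$

Hence $H(\mathbf Q)\ge E\beta(|Q_I(x)-Q_{I'}(x)|)$, and (11) follows. Q.E.D.

For Gaussian noise we may instead take $m=E\mathbf Q$, and use

$$E(\mathbf Q(x)-m(x))^2\le2\sigma^2H(\mathbf Q).\tag{12}$$

Both choices of $m$ are continuous when the values of the prior are.

*Proof of Theorem 3:* Let $h_1,h_2,\ldots$ be dense in $\mathcal F$, and put

$$c(Q,\epsilon)=\sum_{j\ge1}2^{-j}\beta(\epsilon-2\|Q-h_j\|).$$

This profile is positive for $\epsilon>0$. Given a prior with median $m$, choose $x$ with $|h_j(x)-m(x)|\ge\|h_j-m\|-\eta$. At this one point, every $Q$ satisfies

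$$|Q(x)-m(x)|\ge\|Q-m\|-2\|Q-h_j\|-\eta.$$

Apply (11), let $\eta\downarrow0$, and sum over $j$ with weights $2^{-j}$. We obtain (5) with $g=m$, so $c/2$ is attainable. (This use of a dense sequence follows the pattern of Kadec's renorming of separable Banach spaces [28].)

If $\mathcal F$ is not separable, then for some $\epsilon>0$ it contains uncountably many functions at mutual distances at least $2\epsilon$. Suppose that a procedure is consistent in Gaussian noise. For some $n$, uncountably many of the disjoint events $\{\|q_n-Q\|<\epsilon\}$ then have positive probability, each under its own $Q$. The laws of the data are mutually absolutely continuous, so all these events have positive probability under one law. This is impossible. Q.E.D.

*Proof of Theorem 4:* Let $\mu_n$ be the average of the laws of $X_1,\ldots,X_n$. The Kullback–Leibler divergence between the laws of the data under $Q'$ and $Q$ is $n\int(Q-Q')^2d\mu_n/2\sigma^2$. By the data processing inequality, it is at least $P_{Q'}(A)\log(1/P_Q(A))-\log2$ for any event $A$. Consequently, $P_{Q'}(A)\ge1/2$ implies

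$$P_Q(A)\ge\tfrac14\exp\Big(-\frac n{\sigma^2}\int(Q-Q')^2d\mu_n\Big).\tag{13}$$

Fix a $k$-dimensional subspace $V$ of $\mathcal F$. It contains an $f$ with $\|f\|=1$ and $\int f^2d\mu_n\le1/k$. This is clear if the $L_2(\mu_n)$ seminorm is degenerate on $V$. Otherwise take an orthonormal basis $(e_i)$ and a point $x$ with $\sum e_i(x)^2\ge k$, and normalize the function $\sum e_i(x)e_i$.

A fixed finite $k^{-1/2}$-net of the unit sphere of $V$ therefore contains an $f_n$ with $\int f_n^2d\mu_n\le4/k$. Put $Q'=Q+2\epsilon f_n$ and $A=\{\|q_n-Q'\|<\epsilon\}$. Since the net is finite, $P_{Q'}(A)\to1$. On $A$ we have $\|q_n-Q\|>\epsilon$. By (13), the probability (1) is eventually at least $\frac14\exp(-16n\epsilon^2/k\sigma^2)$, and $k$ is arbitrary. Q.E.D.

*Proof of Theorem 5:* The mean $m$ of a prior is a continuous distribution function. Let $\|Q-m\|=\epsilon$, and suppose that $Q(x_0)-m(x_0)=\epsilon$; the other sign is symmetric. Then $m(x_0)+\epsilon\le1$, and $Q(x)-m(x)\ge m(x_0)+\epsilon-m(x)$ for $x\ge x_0$. Hence

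$$\int(Q-m)^2\,dm\ge\int_0^\epsilon u^2\,du=\tfrac13\|Q-m\|^3.$$

By (12), $E\|\mathbf Q-m\|^3\le6\sigma^2H(\mathbf Q)$. Theorem 2 i) shows that $\gamma=1/6$ is attainable.

Conversely, let $\epsilon<1/2$ and $A\ge1$. Put $\psi(u)=(\epsilon-u)_+$ for $u\ge0$, and $\psi(u)=(\epsilon+Au)_+$ for $u<0$. For $z\in[\epsilon,1-\epsilon]$, the two functions $x+\psi(x-z)$ and $x-\psi(z-x)$ belong to $\mathcal F$ and differ by $2\epsilon$ at $z$. Choose $z$ uniformly from a regular grid on this interval, and then one of the two functions by a fair coin. Convexity gives $E\|g-\mathbf Q\|^3\ge\epsilon^3$ for every $g$. As the grid is refined,

$$\sup_x\operatorname{Var}\mathbf Q(x)\le\frac{\int\psi^2}{1-2\epsilon}+o(1)=\frac{\epsilon^3(1+1/A)}{3(1-2\epsilon)}+o(1).$$

Apply Theorem 1, and let $A\to\infty$ and $\epsilon\to0$. We obtain $\gamma\le1/6$.

Finally, take $k$ disjoint intervals. For each, choose two members of $\mathcal F$ that are at distance 1 and agree outside it. Under a nonsequential procedure, one interval has $\mu_n$-measure at most $1/k$ for infinitely many $n$. If $\gamma>0$ were attained, (13) with error level $1/2$ would give $\gamma/8\le1/k$ for every $k$. Q.E.D.

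*Proof of Theorem 6:* Given a prior, let $m$ be its mean in case i) and its median in case ii). Put $f=\mathbf Q-m$, and let the random point $x^*$ maximize $|f|$. For each $v$, let the nonrandom point $x_v$ maximize $|m(x+v)-m(x)|$. Then

$$\|f\|\le|f(x^*+v)|+\omega_{\mathbf Q}(v)+\omega_m(v),\qquad\omega_m(v)\le\omega_{\mathbf Q}(v)+|f(x_v)|+|f(x_v+v)|.$$

Adding these gives

$$\|f\|-2\omega_{\mathbf Q}(v)\le|f(x^*+v)|+|f(x_v)|+|f(x_v+v)|.\tag{14}$$

For fixed $v$, (11) or (12) applies directly to the last two terms. It applies to the first term after integration over $v$, because Lebesgue measure on the torus is translation invariant.

In case i), squaring the positive part of (14) therefore gives

$$E\int(\|f\|-2\omega_{\mathbf Q}(v))_+^2\,dv\le18\sigma^2H(\mathbf Q).$$

This is (5) for the convex profile $\frac29J(\omega_Q,\epsilon/2)$.

In case ii), one of the three terms in (14) is at least a third of the left side. Thus $\frac13\int\beta((\epsilon-2\omega_Q(v))/3)\,dv$ satisfies (5). Half of this profile is attainable, and the formula for $\beta$ in Lemma 3 shows that this half is at least the stated profile.

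For iii), the profile $c(Q,u)=\gamma I_{\{u>\epsilon\}}$ is attainable on the class $\{Q:\omega_Q\le\omega\}$. Let $\epsilon'>\epsilon$ and $\psi=(\epsilon'-\omega)_+$. Since $\omega$ is even and subadditive, the functions $\pm\psi(\cdot-z)$ belong to this class. Choose the sign by a fair coin and $z$ uniformly from a regular grid. The two signs give functions at distance $2\epsilon'$, so the left side of (3) is at least $\gamma/2$. The right side tends to $J(\omega,\epsilon')/2$ as the grid is refined. Apply Theorem 1 and let $\epsilon'\downarrow\epsilon$. Q.E.D.

*Proof of Theorem 7:* Condition on the first $n$ observations. Put $b=\|g_j-Q\|$ and $\Delta=6b+\epsilon$. On the event in question, $\|q_{2n}-g_j\|>\Delta$. Hence $D>\Delta$ in every round that begins with $g_j$ among the survivors.

Suppose first that $g_j$ is removed. In a round with $D>\Delta$ in which it takes part, its score increases by at most

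$$b/D-1/3\pm\xi/D\le-1/6\pm\xi/D,$$

where the sign is fixed before the noise $\xi$ is drawn. For $\lambda=\epsilon^2/3\sigma^2$, the process $e^{\lambda W_j}$, stopped as soon as $D\le\Delta$, is therefore a supermartingale. This case has probability at most $e^{-\lambda\tau_j}$. Since $j(j+1)\le\frac32 2^j$, this is at most $e^{-k_j\epsilon^2/(27\sigma^2)}$.

Suppose next that $g_j$ is never removed. Then all $n$ rounds are played, and the scores sum to $n/3$. In each round, both contestants are within $D+b\le7D/6$ of $Q$. No increment exceeds $1+\xi^*/\epsilon$, where $\xi^*$ is the largest absolute noise value in these rounds. A score changes only while it is below its threshold, and the thresholds sum to at most $n/6$. Thus

$$n/3\le n/6+L(1+\xi^*/\epsilon).$$

For $n\ge1024$ we have $n\ge8L^2\ge12L$, so $\xi^*\ge n\epsilon/(12L)$. This has probability at most

$$2n\exp\Big(-\frac{n^2\epsilon^2}{288L^2\sigma^2}\Big)\le2n\exp\Big(-\frac{n\epsilon^2}{36\sigma^2}\Big).$$

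Since $k_j\le n/2$, adding the two cases gives the result. Q.E.D.

*Proof of Theorem 9:* For i), take $q_n$ from Theorem 3, and choose $X_n^*$ with $q_n(X_n^*)\le\inf q_n+1/n$. Then $Q(X_n^*)-q_{\min}\le2\|q_n-Q\|+1/n$.

For ii), put $A=\max Q-q_{\min}+1$. Choose continuous functions $\psi_1,\ldots,\psi_k$ with values in $[0,1]$, maximum 1, and disjoint supports inside $\{Q>q_{\min}+\epsilon\}$. Under $Q-A\psi_j$, consistency forces $X_n^*$ into the support of $\psi_j$ with probability tending to one. For each $n$, some support has $\mu_n$-measure at most $1/k$. By (13), the failure probability under $Q$ is eventually at least $\frac14\exp(-nA^2/k\sigma^2)$, and $k$ is arbitrary.

For iii), let $m$ be the mean of a prior, and let $g=\min m=m(x_0)$. For a given $Q$, put $u=|g-q_{\min}|$. If $g\ge q_{\min}$, then $m(x)-Q(x)\ge u+q_{\min}-Q(x)$ for all $x$. If $g<q_{\min}$, then $Q(x_0)-m(x_0)\ge u$. In either case,

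$$\int(u+q_{\min}-Q)_+^2\,dG\le\int(Q-m)^2\,dG+(Q(x_0)-m(x_0))^2.$$

By (12), the expectation of the right side under the prior is at most $4\sigma^2H(\mathbf Q)$. The profile is convex, and Theorem 8 applies. Q.E.D.

## References

[1] L. P. Devroye, "The uniform convergence of nearest neighbor regression function estimators and their application in optimization," *IEEE Trans. Inform. Theory*, vol. IT-24, pp. 142–151, 1978.

[2] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, 1982.

[3] H. Jiang, "Non-asymptotic uniform rates of consistency for k-NN regression," arXiv:1707.06261, 2017.

[4] R. Castro, R. Willett, and R. Nowak, "Faster rates in regression via active learning," in *Advances in Neural Information Processing Systems*, 2005.

[5] A. D. Bull, "Spatially-adaptive sensing in nonparametric regression," *Ann. Statist.*, vol. 41, 2013.

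[6] R. R. Bahadur, "On the asymptotic efficiency of tests and estimates," *Sankhyā*, vol. 22, 1960.

[7] A. Korostelev, "A minimaxity criterion in nonparametric regression based on large-deviations probabilities," *Ann. Statist.*, vol. 24, 1996.

[8] A. Puhalskii and V. Spokoiny, "On large-deviation efficiency in statistical inference," *Bernoulli*, vol. 4, 1998.

[9] M. Hoffmann, J. Rousseau, and J. Schmidt-Hieber, "On adaptive posterior concentration rates," *Ann. Statist.*, vol. 43, 2015.

[10] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[11] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[12] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Automat. Contr.*, vol. 58, 2013.

[13] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," in *Advances in Neural Information Processing Systems*, 2022.

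[14] R. Degenne, "On the existence of a complexity in fixed budget bandit identification," in *Proc. Conf. Learning Theory*, 2023.

[15] M. Goldberger, "Fundamental limitations of fixed-budget best-arm identification," arXiv:2607.11635, 2026.

[16] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Machine Learning Research*, vol. 17, 2016.

[17] T. Lattimore and A. György, "Mirror descent and the information ratio," in *Proc. Conf. Learning Theory*, 2021.

[18] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[19] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[20] S. Hart and A. Mas-Colell, "A simple adaptive procedure leading to correlated equilibrium," *Econometrica*, vol. 68, 2000.

[21] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. New York: Springer, 1986.

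[22] A. Goldenshluger, A. Juditsky, and A. Nemirovski, "Hypothesis testing by convex optimization," *Electronic J. Statist.*, vol. 9, 2015.

[23] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. New York: Springer, 2001.

[24] S. Mahalanabis and D. Štefankovič, "Density estimation in linear time," in *Proc. Conf. Learning Theory*, 2008.

[25] X.-Y. Gong and M. Sellke, "Asymptotically optimal pure exploration for infinite-armed bandits," arXiv:2306.01995, 2023.

[26] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, 1953.

[27] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*. New York: Academic, 1978.

[28] M. I. Kadec, "On spaces isomorphic to locally uniformly convex spaces," *Izv. Vyssh. Uchebn. Zaved. Mat.*, no. 6, 1959.
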